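# RESCUERS CANNOT HIDE: SMALL LORA MERGES DETERMINE LARGE ONES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A harmful set of LoRA adapters can become acceptable when more adapters join it, so failed small merges cannot be used to prune large ones. We ask how many of the $2^n$ merges must then be evaluated. For smooth transformers with bounded weights, the merges of at most $q$ adapters determine the loss of every merge up to an error exponentially small in $q$. Given the depth, head count, and norm bounds, the rate is independent of the number of adapters, their rank, the width, and the context length. The predictor damps the low-order interactions; without damping it can diverge. Polynomially many evaluations therefore find a feasible merge as good as any that meets the caps with margin $\gamma$. On a holomorphic class containing these losses, we determine the optimal rate for small merges. We also show that selection takes $n^{\log(1/\gamma)/\log(1/r)+O(1)}$ evaluations, where $r$ is an explicit ratio of theta series, and that random merges attain this exponent. For one softmax head whose scores move by at most $B$, the necessary and sufficient merge size is of order $e^{B/2}\log(1/\gamma)$. ReLU networks can require exponentially many evaluations. The guarantees are worst-case, and their constants are large for deep models.

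## 1 INTRODUCTION

A bank of low-rank adapters (Hu et al., 2022) offers one model for each subset of its members, obtained by adding their updates to a common base (Ilharco et al., 2023). A user wants the most useful subset whose losses stay below given caps. Anonymous (2026) shows that this feasible family is not closed under taking subsets. Bad pairs are often *rescued* by a third adapter, and a rule that bans them permanently can lose almost all utility.

That work proposes to extrapolate from small merges instead, and identifies an obstacle. Merges of size at most $q$ determine a loss of Boolean degree $q$. If the degree can be $q+1$, a safe rule can guarantee only a $q/n$ fraction of the optimal cardinality. Softmax losses typically have degree $n$. The proposed certificates therefore assume a uniform bound on the extrapolation error, and leave open whether a transformer admits one that tends to zero.

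Consider one attention head with output $\tanh(2|S|/n)$ on the coalition $S$. Summing its interactions through order $q$ gives predictions that are unbounded as $q$ and $n$ grow, although the output lies in $[0,1]$. Yet the same observations determine the output accurately. It suffices to multiply each order by a suitable number between zero and one. We show that one choice of these numbers works for all smooth transformers with given depth, head count, and norm bounds.

**Small merges determine large ones.** The damped predictor has exponentially small error on all $2^n$ coalitions at once (Theorem 1). Every layer may be adapted, the merge scale need not be small, and nothing is assumed about how the adapters were trained. This gives population certificates and near-optimal selection from polynomially many evaluations. At averaging scale, selection also runs in polynomial time.

**The exact information boundary.** The proof uses one property of the loss, a bounded holomorphic extension. Under that property the rate of our predictor is optimal (Theorem 2). Allowing arbitrary coalitions as probes lowers the exponent, and we determine the best exponent up to an additive constant (Theorem 3).

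**The role of scale and architecture.** For a softmax head we find the dependence on merge scale up to a constant factor, with lower bounds realized by rank-one adapters (Theorem 4). We also show that damping, smooth activations, and smooth observations are each needed (Proposition 1).

## 2 Related work

**Predicting merges.** SimMerge learns multi-way plans from two-way merges (Bolton et al., 2026), and MAP fits quadratic surrogates (Li et al., 2025). Hidekel and Raviv (2026) find that one linearization predicts nearby candidates but not a complete merge. Moayedikia (2026) bounds interference by a second-order expansion. The closest guarantees are Theorems 5 and 8 of Anonymous (2026). The first assumes low degree. The second bounds undamped truncation by a Taylor remainder proportional to $(\sum_i\|D_i\|)^{q+1}$, which need not tend to zero.

**Learning on the Boolean cube.** Estimating low Fourier levels from random points goes back to Linial et al. (1993). Eskenazis and Ivanisvili (2022) need only logarithmically many points for mean-square accuracy. That accuracy does not suffice for selection, because the best coalitions can be exponentially rare. Van Doornmalen et al. (2026) determine the cost of uniform recovery for polynomials of known degree. Our sampling step is standard; the new issue is the uniform bias for losses of full degree. Recovery results for high-dimensional holomorphic functions use continuous samples and coordinates of decaying importance (Adcock et al., 2023). Neither is available here.

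**Analytic continuation.** Extrapolating Taylor coefficients through a conformal map is classical and underlies the method of Barvinok (2016). Our one-variable formula belongs to optimal recovery (Osipenko, 2000), and Trefethen (2020) quantifies the exponential cost of continuing along a strip. Eskenazis and Ivanisvili (2020) combine conformal maps with complex noise on the cube. Ortega-Cerdà et al. (2009) and Becker et al. (2023) use random variables with prescribed moments to prove dimension-free polynomial inequalities. Lemma 3 uses that device, and Lemma 6 shows that the resulting domain is optimal.

**Lower bounds and optimization.** We hide a planted direction in Gaussian noise, as in query lower bounds for principal components (Simchowitz et al., 2018). Corollary 2 uses the exhaustive sampling of Arora et al. (1999).

## 3 Small merges and what they determine

Coalition $S\subseteq[n]$ uses the matrices
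$$W_\ell(S)=W_{0\ell}+\sum_{i\in S}D_{i\ell},$$
with merge scales absorbed into the updates. Task $t\le T$ has loss $F_t(S)=\mathbb E\,f(S;\xi)$, averaged over its examples $\xi$, and cap $\tau_t$. The utility $U(S)$ is known. A *probe* evaluates one coalition. Computation is unrestricted unless stated otherwise.

**Definition 1** (Selection with a margin). A *$\gamma$-selection* is a coalition that meets every cap and has utility at least that of each $S$ with $F_t(S)\le\tau_t-\gamma$ for all $t$. Abstention is allowed only when no such $S$ exists.

The comparison includes all rescued coalitions that have the margin. Uniform predictions with error $\gamma/2$ give a $\gamma$-selection: maximize $U$ subject to predicted losses at most $\tau_t-\gamma/2$ (Anonymous, 2026, Proposition 7).

**Definition 2** (Bounded bank). The network is a residual transformer with $L$ blocks and $H$ softmax heads per block.

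- Its feed-forward layers use GELU, SiLU, or tanh, with or without gating.
- Its normalization is $v\mapsto v/\sqrt{\epsilon_0+\|v\|_2^2}$ with $\epsilon_0>0$, possibly after centering. Fixed masks, position biases, and rotary embeddings are allowed.
- Input tokens and bias vectors have Euclidean norm at most $K$. Every weight matrix, including normalization gains, has operator norm at most $K$ for every coalition.
- The quantity $f$ is a logit, the cross-entropy minus the logarithm of the number of classes, or an average of these over positions.

The norm condition holds uniformly in $n$ for bounded adapters at scale $1/n$. It also holds at a fixed scale when their row spaces are mutually orthogonal and so are their column spaces. In that case $\sum_i\|D_i\|$ can grow linearly with $n$.

### 3.1 Uniform prediction in bounded transformers

The interaction of a set $A$ is $I(A)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}F(A')$, so that $F(S)=\sum_{A\subseteq S}I(A)$. Interactions through order $q$ require $N_q=\sum_{j\le q}\binom nj$ probes. Define the damped predictor
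$$R_qF(S)=\sum_{A\subseteq S,\ |A|\le q}\lambda_{|A|}\,I(A).\tag{1}$$

**Theorem 1** (Polynomially many merges determine every merge). *There are $M<\infty$ and $0<r<\kappa<1$, depending only on $L,H,K,\epsilon_0$, such that every bounded bank satisfies the following.*

*(i) For each $q$ there are explicit weights $\lambda_0,\dots,\lambda_q\in[0,1]$, depending only on $q$ and $\kappa$, with*
$$\boxed{\ \max_{t,\,S}\,|F_t(S)-R_qF_t(S)|\le M\kappa^{q+1}.\ }\tag{2}$$

*(ii) Let $d\ge0$ and $\varepsilon,\eta\in(0,1)$. Evaluate $\lceil4N_d\,\varepsilon^{-2}\log(2^{n+1}T/\eta)\rceil$ uniformly random coalitions, each on one fresh example per task. With probability at least $1-\eta$, an explicit degree-$d$ predictor has error at most $M(r^{d+1}+\varepsilon)$ on every task and coalition.*

*Proof sketch.* The loss stays bounded when each merge coefficient moves a fixed distance into the complex plane. Boolean probes do not reveal this extension. They reveal coefficients of the multilinear interpolant, and interpolating one coordinate at a time would lose a factor exponential in $n$. We avoid that loss by writing two-point interpolation, at any point of a certain ellipse, as an average against a probability measure. Products of probability measures have mass one, so the interpolant is bounded on a product of ellipses. Its restriction to a complex line is then extrapolated by a conformal map. Appendices A and B give the proof, and (5) gives the weights.

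If every merged update has operator norm at most a small $\alpha$, the proof gives $\kappa=O(\alpha)$. Pairs then predict all merges with error $O(\alpha^3)$, uniformly in $n$. Applied to individual logits, (2) certifies the predicted class whenever the top two predicted logits differ by more than $2M\kappa^{q+1}$.

### 3.2 A consequence: certified selection

Taking $q=O(\log(1/\gamma))$ gives a $\gamma$-selection from $n^{O(\log(1/\gamma))}$ probes. Sampling error is not amplified, provided the probes share their examples.

**Corollary 1** (Population certificate). *Evaluate all merges of size at most $q$ on the same $m$ independent examples per task, giving empirical losses $F_t^{\rm emp}$. With probability at least $1-\eta$,*
$$\max_{t,S}|F_t(S)-R_qF_t^{\rm emp}(S)|\le M\kappa^{q+1}+M\sqrt{2\log(2^{n+1}T/\eta)/m}.$$

*Proof.* Apply (2) to the empirical distribution. Since $|f|\le M$ by Lemma 2, Hoeffding's inequality and a union bound control $F_t-F_t^{\rm emp}$ on all coalitions. □

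Thus $m$ linear in $n$ suffices at every order. Bounding each interaction separately, as in equation (62) of Anonymous (2026), requires $m$ of order at least $n^{2q}$.

**Corollary 2** (Polynomial time at averaging scale). *Suppose also that $\|D_{i\ell}\|_{\rm op}\le K/n$ and $U(S)=|S|$. For fixed $L,H,K,\epsilon_0,T,\gamma$, a randomized algorithm computes a $\gamma$-selection from the probe values in time polynomial in $n$, with probability at least $2/3$.*

Appendix E gives the proof.

## 4 The information boundary: exact rates and exceptions

Identify $S$ with $x\in\{\pm1\}^n$, where $x_i=1$ exactly when $i\in S$. Let $\mathbb D$ be the open unit disc.

**Definition 3** (Holomorphic loss tables). For $0<a<1$, the class $\mathcal H_a$ consists of the real functions $F(x)=G(ax)$, where $G$ is holomorphic on $\mathbb D^n$ and $|G|\le1$.

By the Riemann mapping theorem, any table with a bounded holomorphic extension to $\Omega^n$, where $\Omega\ni\pm1$ is a bounded simply connected domain, is a multiple of such a function. The parameter $a$ depends only on $\Omega$. Theorem 1 uses only that the losses lie in $M\mathcal H_a$ for some $a$. Its rates are
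$$r=\frac{2(a+a^9+a^{25}+\cdots)}{1+2(a^4+a^{16}+a^{36}+\cdots)},\qquad\kappa=\frac{2r}{1+r^2}.\tag{3}$$
Put $c_a=(1-a^2)/3$.

### 4.1 The best possible use of small merges

**Theorem 2** (Sharp rate for order-$q$ probes). *Let $E_{q,n}$ be the least worst-case uniform error on $\mathcal H_a$ of any predictor that sees $F(S)$ for $|S|\le q$. Then*
$$\boxed{\ c_a\kappa^{q+1}\le\sup_nE_{q,n}\le\kappa^{q+1}.\ }$$
*These observations permit $\gamma$-selection if $\gamma\ge2\kappa^{q+1}$. For large $n$ they do not permit it if $\gamma<c_a\kappa^{q+1}$, even for one task and $U(S)=|S|$.*

*Proof sketch.* The ellipse bound has a converse. Every function holomorphic near the ellipse and bounded by one on it, applied to the mean of $x$, lies in $\mathcal H_a/c_a$. We choose one that vanishes at coalition sizes $0,\dots,q$. Appendix C gives the proof.

### 4.2 The best possible use of any merges

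Let $Q_a(n,\gamma)$ be the least number of probes with which a randomized algorithm returns a $\gamma$-selection with probability $2/3$ for every $F\in\mathcal H_a$ and every cap. Here $T=1$ and $U(S)=|S|$. Probes may be adaptive, may have any size, and return exact real values.

**Theorem 3** (Sharp exponent for selection). *For each $a$ there is $C_a$ such that, for all sufficiently small $\gamma$ and all $n\ge n_0(a,\gamma)$,*
$$\boxed{\ n^{\Lambda-C_a}\le Q_a(n,\gamma)\le n^{\Lambda+C_a},\qquad\Lambda=\frac{\log(1/\gamma)}{\log(1/r)}.\ }$$
*The upper bound needs only uniformly random probes with bounded unbiased answers. It holds for any utility and any fixed number of tasks.*

*Proof sketch.* We plant a feasible region around a random coalition, using a function with no Fourier mass below level $\Lambda-O(1)$. A small Gaussian polynomial conceals it from exact probes. Appendix C gives the proof.

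Adaptivity and exact answers thus save at most an additive constant in the exponent. Restricting probes to small merges costs a multiplicative factor in it, as Table 1 shows.

Table 1: Rates from (3). The last two columns give the coefficient of $\log(1/\gamma)$ in the exponent of $n$.

| $a$ | $r$ | $\kappa$ | Random merges | All small merges |
|---|---|---|---|---|
| 0.10 | 0.200 | 0.385 | 0.62 | 1.05 |
| 0.25 | 0.496 | 0.796 | 1.43 | 4.39 |
| 0.40 | 0.762 | 0.964 | 3.67 | 27.3 |

### 4.3 The price of merge scale in one softmax head

We now take the query-adapted head in which Anonymous (2026) constructs rescue. An example has $J$ tokens with values $v_j\in[-1,1]$, arbitrary base scores $\beta_j$, and score increments $\Delta_{ij}$. The mean readout is
$$F(S)=\mathbb E\sum_{j=1}^Jv_j\operatorname{softmax}_j\Big(\beta+\sum_{i\in S}\Delta_i\Big).$$
The head has *swing* at most $B$ if $\sum_i|\Delta_{ij}-\Delta_{il}|\le B$ for all $j,l$ on every example. Equivalently, each score difference varies by at most $B$ across coalitions.

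Let $q_B(\gamma)$ be the least $q$ such that exact order-$q$ observations predict every such $F$ uniformly within $\gamma$, for all $n$. A *sampled answer* is the value of one token drawn from the attention distribution on a fresh, undisclosed example. Let $d_B(\gamma)$ be the infimum of the exponents $e$ such that $O(n^e)$ sampled answers, at adaptively chosen coalitions, give this accuracy with probability $2/3$.

**Theorem 4** (Scale law). *Fix $J\ge2$ and $B>0$. As $\gamma\to0$,*
$$\sinh\tfrac B2-o(1)\le\frac{q_B(\gamma)}{\log(1/\gamma)}\le3e^{B/2}+o(1),$$
$$\sinh\tfrac B4-o(1)\le\frac{d_B(\gamma)}{\log(1/\gamma)}\le e^{B/4}+o(1).$$
*Both lower bounds use two tokens and rank-one query updates.*

For $B\ge1$ the bounds match up to absolute constants. Doubling the merge scale roughly squares the coefficient of $\log(1/\gamma)$. Appendix D gives the proof.

### 4.4 What cannot be dropped

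**Proposition 1** (Damping and smoothness are needed).

*(i) For the two-token head $F(S)=\tanh(B|S|/2n)$ with $B>\pi$, predictor (1) with all weights equal to one is unbounded over $q$ and $n$.*

*(ii) For the output of a network with two hidden ReLU units, bounded weights, and rank-one updates of norm $O(1/n)$, $\frac18$-selection requires $\Omega(e^{n/8})$ probes.*

*(iii) The same lower bound holds for the classification error of a two-token head of swing two, if probes return only that error.*

Appendix E gives the proof. By (iii), probes should record cross-entropies or logits even when the caps concern accuracy.

## 5 LIMITATIONS AND CONCLUSION

Rescue prevents pruning, but it does not force exhaustive evaluation. In a bounded smooth transformer, every coalition that meets the caps with a fixed margin can be recognized from merges of bounded size. Low-order interactions should be damped before they are summed, and random merges are more informative probes than small ones.

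The constants in Theorem 1 deteriorate rapidly with depth and norm. Under the usual layer normalization, $K$ absorbs a factor equal to the square root of the width. We do not claim a numerically useful certificate for an eight-adapter CLIP bank, and we report no experiments. Rounding errors in (1) can be amplified by $2^qN_q$, so small-merge probes need $O(q\log n)$ extra bits; random probes do not.

The lower bounds in Theorems 2 and 3 concern the whole class $\mathcal H_a$, and a particular architecture may be easier. Those in Theorem 4 concern actual attention heads. All of them exclude inspection of the weights. Rank truncation and sign-based merge operators are not holomorphic and remain open.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been independently reviewed or formally verified.

# A Transformer losses are holomorphic tables

Write $\Omega_h=\{w\in\mathbb C:\operatorname{dist}(w,[-1,1])<h\}$.

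**Lemma 1** (An explicit map). *For $h>0$ put $t=e^{-\pi/(2h)}$. There is an odd holomorphic $\psi:\mathbb D\to\Omega_h$ with real coefficients and $\psi(\rho)=1$ for some $0<\rho\le e^{-t}$.*

*Proof.* Let $X=\pi/(4h)$ and $c=\frac12\log2$, and set
$$\psi(u)=X^{-1}\operatorname{artanh}\big(u\tanh(X+c)\big).$$
Write $X\psi(u)=y_1+iy_2$. Then $|y_2|<\pi/4$ and $|\tanh(y_1+iy_2)|<\tanh(X+c)$. The latter is equivalent to
$$\cosh2y_1<\cos2y_2\,\cosh(2X+2c).$$
Hence $|y_1|<X+c$. If $|y_1|>X$, then $\cos2y_2>e^{-2c}=\frac12$, so $|y_2|<\pi/6$. Since $c^2+(\pi/6)^2<(\pi/4)^2$, the distance from $y_1+iy_2$ to $[-X,X]$ is always below $\pi/4=hX$.

Finally, $\rho=\tanh X/\tanh(X+c)$ satisfies $\log(1/\rho)=2\operatorname{artanh}t-2\operatorname{artanh}(t/2)\ge t$. □

**Lemma 2** (Dimension-free extension). *There are $M$ and $a<1$, depending only on $L,H,K,\epsilon_0$, such that every $f(\cdot\,;\xi)$ and every $F_t$ of a bounded bank lies in $M\mathcal H_a$.*

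*Proof.* Give token vectors the Euclidean norm, scores and logits the maximum norm, attention weights the $\ell_1$ norm, and matrices the operator norm. A tuple has the largest norm of its entries.

Call a family of real maps *tame* if, for every $R$, there are $\delta,M>0$ such that each member extends holomorphically, with norm at most $M$, to the complex $\delta$-neighborhood of the real ball of radius $R$. The constants must be common to all dimensions. For $v$ in that ball and $\|e\|<\delta$, the Schwarz lemma gives
$$\|\Phi(v+e)-\Phi(v)\|\le2M\|e\|/\delta.$$
So compositions of tame families are tame, after shrinking $\delta$. Tuples of any length drawn from a tame family are also tame.

Each operation of the network is tame.

- *Linear and bilinear operations.* Matrix–vector products, dot products without conjugation, entrywise products, attention-weighted sums, residual sums, centering, rotations, and concatenation of $H$ heads all have norms bounded in terms of $H$.
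- *Normalization.* If $\|\operatorname{Im}v\|_2^2\le\epsilon_0/2$, then $\operatorname{Re}(\epsilon_0+\sum_jv_j^2)\ge\epsilon_0/2$. The principal inverse square root is then holomorphic and bounded.
- *Activations.* Each is holomorphic near the real line and vanishes at zero. Its modulus at $\zeta$ is thus at most $C_R|\zeta|$ near $[-R,R]$, which bounds the Euclidean norm of its entrywise application.
- *Softmax.* Absorb masks and position biases into weights $\pi_j\ge0$, not all zero. If $\|\operatorname{Im}s\|_\infty\le\pi/3$, then $\operatorname{Re}\sum_j\pi_je^{s_j}\ge\frac12\sum_j\pi_j|e^{s_j}|$. The attention weights have $\ell_1$ norm at most two.
- *Cross-entropy.* Under the same condition, the mean of the $e^{s_j}$ has real part at least $\frac12e^{-\|s\|_\infty}$ and modulus at most $e^{\|s\|_\infty}$. Its logarithm is bounded.

The network composes $O(L)$ such families. Hence, as a function of the weights, $f$ is holomorphic and bounded by $M$ within distance $\delta$ of the real ball of radius $K$. Both constants depend only on $L,H,K,\epsilon_0$.

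For $w\in\mathbb C^n$ put $W_\ell(w)=W_{0\ell}+\frac12\sum_i(1+w_i)D_{i\ell}$, and let
$$\alpha=\max_{S,\ell}\Big\|\sum_{i\in S}D_{i\ell}\Big\|\le2K.$$
For $y\in[-1,1]^n$, convexity gives $\|W_\ell(y)\|\le K$ and $\|\frac12\sum_iy_iD_{i\ell}\|\le\alpha$. Separating real and imaginary parts gives $\|W_\ell(y+e)-W_\ell(y)\|\le2\alpha\|e\|_\infty$. So $f(W(w))$ is holomorphic and bounded by $M$ on $\Omega_h^n$, with $h=\delta/(4K)$. Compose each coordinate with the map of Lemma 1 and take $a=\rho$.

The class $\mathcal H_a$ is convex, and it is closed by Montel's theorem. It therefore contains the averages $F_t/M$. □

If $0<\alpha<\delta/2$, use $w_i=u_i/a$ with $a=2\alpha/\delta$ instead. Then (3) gives $\kappa\le2r\le4a=8\alpha/\delta$.

# B Proof of the prediction theorem

## B.1 The multilinear interpolant is bounded on an ellipse

Write $w^A=\prod_{i\in A}w_i$. The multilinear interpolant of $F$ is
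$$\widetilde F(w)=\sum_xF(x)\prod_i\frac{1+w_ix_i}2=\sum_A\widehat F(A)\,w^A.$$
Let $\mathcal E$ be the closed filled ellipse with foci $\pm1$ and semiaxes $(1\pm a^2)/(2a)$.

**Lemma 3** (Ellipse bound). *If $F\in\mathcal H_a$, then $|\widetilde F|\le1$ on $\mathcal E^n$.*

*Proof.* Fix $w\in\mathcal E$. For $|u|=1$, put $v=a\bar u$ and
$$p_w(u)=\operatorname{Re}\frac{1+2wv+v^2}{1-v^2}=\frac{1-a^4+2\operatorname{Re}[w(v-a^2\bar v)]}{|1-v^2|^2}.$$
The last numerator is at least
$$1-a^4-2a\sqrt{(1-a^2)^2(\operatorname{Re}w)^2+(1+a^2)^2(\operatorname{Im}w)^2},$$
which is nonnegative exactly when $w\in\mathcal E$.

Expand the first expression in powers of $v$ and integrate against normalized arc length. For $k\ge0$, the integral $\int u^kp_w$ equals $a^k$ when $k$ is even and $wa^k$ when $k$ is odd. Thus $p_w$ is a probability density, and
$$\int g\,p_w=\frac{1+w}2\,g(a)+\frac{1-w}2\,g(-a)\tag{4}$$
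for every $g$ holomorphic near $\overline{\mathbb D}$.

Apply (4) in each coordinate to $G(su)$, where $s<1$. The result is an average of values of $G$, so it has modulus at most one. It tends to $\widetilde F(w)$ as $s\uparrow1$. □

## B.2 Extrapolation along a line

Let $\psi$ be holomorphic on $\mathbb D$ with real coefficients, $\psi(0)=0$, and $\psi(\rho)=1$ for some $\rho\in(0,1)$. For $0\le j\le d$ define
$$\omega_j(\psi,\rho,d)=\sum_{k=j}^d\big(\rho^k-\rho^{2d+2-k}\big)\,[u^k]\psi(u)^j,\tag{5}$$
where $[u^k]$ extracts a Taylor coefficient.

**Lemma 4** (One-variable recovery). *Every polynomial $P(w)=\sum_jP_jw^j$ with $|P|\le1$ on $\psi(\mathbb D)$ satisfies*
$$\Big|P(1)-\sum_{j\le d}\omega_jP_j\Big|\le\rho^{d+1}.$$

*Proof.* Let $g=P\circ\psi=\sum_kg_ku^k$. The Poisson kernel $\Pi(u)=\sum_{j\in\mathbb Z}\rho^{|j|}u^j$ is a probability density on the circle. Using the boundary values of $g$,
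$$\rho^{d+1}\int g(u)\,u^{-d-1}\,\Pi(u)=\sum_kg_k\rho^{d+1+|k-d-1|}=g(\rho)-\sum_{k\le d}\big(\rho^k-\rho^{2d+2-k}\big)g_k.$$
The left side has modulus at most $\rho^{d+1}$. On the right, $g(\rho)=P(1)$ and $g_k=\sum_{j\le k}P_j[u^k]\psi^j$. □

**Lemma 5** (Uniform recovery). *Suppose also that $\psi$ is odd and $|\widetilde F|\le1$ on $\psi(\mathbb D)^n$. Put*
$$\psi_*(u)=\frac12+\frac12\,\psi\Big(\frac{u-\rho}{1-\rho u}\Big),\qquad\rho_*=\frac{2\rho}{1+\rho^2}.$$

*(i) With $\lambda_j=\omega_j(\psi_*,\rho_*,q)$, we have $|F-R_qF|\le\rho_*^{q+1}$ on the cube.*

*(ii) With $\omega_j=\omega_j(\psi,\rho,d)$, we have $|F(x)-\sum_{|A|\le d}\omega_{|A|}\widehat F(A)x^A|\le\rho^{d+1}$ on the cube.*

*Proof.* For (ii), apply Lemma 4 to $P(w)=\widetilde F(wx)$. This is allowed because $\psi(\mathbb D)$ is symmetric about zero.

For (i), note that $\psi_*(0)=0$ and $\psi_*(\rho_*)=1$. The polynomial $P(t)=\sum_{A\subseteq S}I(A)t^{|A|}$ is the value of $\widetilde F$ at the point with coordinates $2t-1$ on $S$ and $-1=\psi(-\rho)$ elsewhere. It is therefore bounded by one on $\psi_*(\mathbb D)$. Apply Lemma 4 again. □

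## B.3 Proof of Theorem 1

Let $\varphi$ map the interior of $\mathcal E$ conformally onto $\mathbb D$, with $\varphi(0)=0$ and $\varphi'(0)>0$. It is odd and real on the real axis, and it extends holomorphically across the boundary by reflection. We use two published facts.

- Schwarz's formula for $\varphi$ gives $\varphi(1)=\theta_2/\theta_3$ at nome $a^4$ (Nehari, 1952). This is the number $r$ in (3).
- The conformal maps of $\mathbb D$ onto the interior of $\mathcal E$ that send $0$ to $0$ or to $-1$, with positive derivative there, have nonnegative Taylor coefficients in all positive degrees (Kanas and Sugawa, 2006).

Take $\psi=\varphi^{-1}$, so that $\rho=r$ and $\rho_*=\kappa$. The second fact and (5) give $0\le\omega_j\le\psi(r)^j=1$, and likewise $0\le\lambda_j\le1$. Lemmas 2, 3, and 5(i) prove part (i).

For part (ii), divide the losses by $M$. Let $y^{(1)},\dots,y^{(N)}$ be the probes and let $Y_j\in[-1,1]$ be their unbiased answers on one task. Predict
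$$\frac1N\sum_{j=1}^NY_j\sum_{|A|\le d}\omega_{|A|}\,x^A\,(y^{(j)})^A.$$
Its mean is the polynomial in Lemma 5(ii). Each summand has modulus at most $N_d$. Its second moment is also at most $N_d$, by orthonormality of the monomials. Bernstein's inequality bounds the probability of a deviation above $\varepsilon$ by $2\exp(-N\varepsilon^2/(4N_d))$. A union bound over $2^nT$ pairs finishes the proof. □

# C Proofs of the sharp rates

## C.1 A converse to the ellipse bound

For $x$ in the cube, write $\bar x=\frac1n\sum_ix_i$.

**Lemma 6** (Extension from the ellipse). *Let $g$ be holomorphic near $\mathcal E$, real on $[-1,1]$, and bounded by one on $\mathcal E$. Then $x\mapsto c_ag(\bar x)$ lies in $\mathcal H_a$ for every $n$.*

*Proof.* For $u\in\mathbb D^n$ and $\zeta\in\mathbb D$, define polynomials $b_k(u)$ by $b_0=1$ and
$$\Big(\frac1n\sum_i\frac{1-\zeta u_i}{1+\zeta u_i}\Big)^{-1}=1+2\sum_{k\ge1}b_k(u)\zeta^k.\tag{6}$$
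Each fraction has positive real part. So do their mean and its reciprocal. By Herglotz's theorem, $b_k(u)=\int v^k\,d\nu_u(v)$ for a probability measure $\nu_u$ on the unit circle.

At $u=ax$ the left side of (6) equals
$$\frac{1-a^2\zeta^2}{1-2a\zeta\bar x+a^2\zeta^2}.$$
This is the generating function of the Chebyshev polynomials $\mathsf T_k$. Hence $b_k(ax)=a^k\,\mathsf T_k(\bar x)$.

Expand $g=\sum_{k\ge0}g_k\mathsf T_k$ and put $g_+(v)=\sum_kg_kv^k$, so that
$$g_+(v)+g_+(1/v)=2g\big((v+1/v)/2\big).$$
The circle $|v|=1/a$ corresponds to $\partial\mathcal E$. Cauchy's estimates there give $|g_0|\le1$ and $|g_k|\le2a^k$. Holomorphy slightly beyond it gives $\sum_k|g_k|a^{-k}<\infty$. On this circle,
$$|g_+(v)|\le2+1+2\sum_{k\ge1}a^{2k}\le1/c_a.$$
Now set
$$G(u)=c_a\sum_kg_ka^{-k}b_k(u)=c_a\int g_+(v/a)\,d\nu_u(v).$$
The series converges uniformly because $|b_k|\le1$. Thus $G$ is holomorphic, $|G|\le1$, and $G(ax)=c_ag(\bar x)$. □

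## C.2 Proof of Theorem 2

The upper bound and the positive selection claim follow from Lemmas 3 and 5(i).

For the lower bound, let $n>q$ and $w_j=-1+2j/n$, and take
$$g(w)=\prod_{j=0}^q\frac{\varphi(w)-\varphi(w_j)}{1-\varphi(w_j)\varphi(w)}.$$
By Lemma 6, both $\pm c_ag(\bar x)$ lie in $\mathcal H_a$. Both vanish on every coalition of size at most $q$. Any predictor therefore errs by at least $c_ag(1)$ at $[n]$ on one of them. As $n\to\infty$, we have $\varphi(w_j)\to-r$, and hence $g(1)\to\kappa^{q+1}$.

For selection, take cap $\gamma<c_ag(1)$ and $U(S)=|S|$. The zero loss forces the answer $[n]$. The loss $c_ag(\bar x)$ has the same observations and forbids that answer. □

## C.3 Proof of Theorem 3

For the upper bound, use the estimator of Appendix B.3 with $\varepsilon=\gamma/4$ and the least $d$ such that $r^{d+1}\le\gamma/4$. It takes $O(n^{d+1}/\gamma^2)$ probes, and $d\le\Lambda+O_a(1)$.

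For the lower bound, let $d$ be the largest integer with $c_ar^d\ge160\gamma$. Then $d\ge\Lambda-O_a(1)$, and $d\ge2$ for small $\gamma$. We show that $N\le n^{d-2}$ probes do not suffice. Constants below may depend on $a$ and $\gamma$.

**The planted function.** The function $(\varphi(w)/w)^d$ is holomorphic near $\mathcal E$. Approximating it by a real polynomial gives $p(w)=\sum_{k=d}^{d'}p_kw^k$ with $|p-\varphi^d|\le r^d/2$ on $\mathcal E$. Thus $|p|\le3/2$ on $\mathcal E$ and $p(1)\ge r^d/2$.

Let $e_k(x)$ be the average of $x^A$ over $|A|=k$. The identity
$$\bar x\,e_k=(1-k/n)\,e_{k+1}+(k/n)\,e_{k-1}$$
shows that $e_k$ is a degree-$k$ polynomial in $\bar x$, whose coefficients tend to those of $\bar x^k$. For large $n$, $\sum_kp_ke_k$ is therefore a polynomial in $\bar x$ bounded by two on $\mathcal E$.

For $s\in\{\pm1\}^n$ put
$$V_s(x)=\frac{c_a}4\sum_kp_k\,e_k(s_1x_1,\dots,s_nx_n).$$
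Lemma 6 and invariance of $\mathcal H_a$ under sign changes give $V_s\in\frac12\mathcal H_a$. Also $V_s(s)\ge c_ar^d/8\ge20\gamma$.

**The noise.** With independent standard Gaussians $g_A$, let
$$Z(x)=\sigma\sum_{d\le|A|\le d'}\binom n{|A|}^{-1/2}g_A\,x^A.$$
The disc of radius $1/a$ lies in the square with vertices $(\pm1\pm i)/a$. By multilinearity, the maximum of $|\widetilde Z|$ over the product of these squares occurs at one of $4^n$ points. At each point, the real and imaginary parts are centered Gaussians of variance at most $\sigma^2d'(2/a^2)^{d'}$. Take $\sigma=c/\sqrt n$ with $c$ small. A union bound gives $Z\in\frac\gamma2\mathcal H_a$ with probability $1-o(1)$.

**Two instances.** Take cap $2\gamma$ and a uniform $s$, and compare
$$F_0=Z+20\gamma|S|/n,\qquad F_s=F_0-V_s.$$
Since $|S|/n\in\frac1a\mathcal H_a$, both lie in $\mathcal H_a$ on the preceding event when $\gamma$ is small. Under $F_0$, every feasible coalition has size at most $n/8$. Under $F_s$, the coalition $s$ has loss at most $\gamma/2$, and its size exceeds $n/4$ with probability $1-o(1)$.

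A correct algorithm therefore returns more than $n/4$ adapters with probability at most $\frac13+o(1)$ under $F_0$. It does so with probability at least $\frac23-o(1)$ under $F_s$.

**Indistinguishability.** Fix the algorithm's random seed, and do not condition on the preceding events. Passing from $F_0$ to $F_s$ shifts the Gaussian vector $(g_A)$ by $-\mu_s$, where
$$\mu_s(A)=\frac{c_a\,p_{|A|}}{4\sigma}\binom n{|A|}^{-1/2}s^A.$$
Each probe reveals one linear functional of this vector. Discard redundant probes and orthonormalize the rest, obtaining adaptively chosen unit vectors $v_j$. Given the past, the next revealed coordinate is Gaussian with variance one. Its mean is $0$ under $F_0$ and $-\langle\mu_s,v_j\rangle$ under $F_s$. By the chain rule, the transcript laws satisfy
$$\mathrm{KL}(P_0\,\|\,P_s)=\tfrac12\,\mathbb E_0\sum_j\langle\mu_s,v_j\rangle^2.$$
Under $P_0$ the $v_j$ do not depend on $s$. Orthonormality of the $s^A$ gives
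$$\mathbb E_s\langle\mu_s,v_j\rangle^2\le\max_A\mu_s(A)^2=O(n^{1-d}).$$
The mean divergence is thus $O(Nn^{1-d})=O(1/n)$. By Pinsker's inequality, this contradicts the gap between the two probabilities. □

# D Proof of the scale law

## D.1 Upper bounds

Fix $h<2\pi/B$. We claim that $|\widetilde F|\le C(J,B,h)$ on $\Omega_h^n$. It suffices to treat one example.

Subtract the last token's increments from all tokens, so that $\Delta_i\in\mathbb R^{J-1}$. Let $\|y\|$ be the largest entry of $(y,0)$ minus its smallest entry, and let $\|\cdot\|_*$ be the dual norm. The swing bound says that $\|\sum_i\pm\Delta_i\|\le B$ for all signs.

Choose $\theta\in(hB/2,\pi)$, and let $g(s)$ be the readout at scores $\beta+(s,0)$. When $\|\operatorname{Im}s\|\le\theta$, the terms of the softmax denominator lie in a sector of angle $\theta$. Hence $|g(s)|\le1/\cos(\theta/2)$. On the same set,
$$|\cosh(s_j/2)|\ge\cos(\theta/2)\cosh(\operatorname{Re}s_j/2).$$
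So $g_0=g/\prod_j\cosh(s_j/2)$ is holomorphic there and decays exponentially in $\operatorname{Re}s$. Shifting the contour in its Fourier transform gives $|\widehat g_0(p)|\le C(J,\theta)\,e^{-\theta\|p\|_*}$. For real $s$, inversion yields
$$g(s)=\mathbb E_\epsilon\int\widehat g_0(p)\,e^{\langle\epsilon+ip,s\rangle}\,dp,$$
where $\epsilon$ is uniform on $\{\pm\frac12\}^{J-1}$.

Substitute $s=\frac12\sum_k(1+x_k)\Delta_k$ and put $\zeta_k=\frac12\langle\epsilon+ip,\Delta_k\rangle$. The exponential has multilinear interpolant
$$\prod_ke^{\zeta_k}(\cosh\zeta_k+w_k\sinh\zeta_k).$$
For $y\in[-1,1]$ we have $|\cosh\zeta+y\sinh\zeta|\le e^{|\operatorname{Re}\zeta|}$. Also $|\sinh\zeta|\le|\zeta|e^{|\operatorname{Re}\zeta|}$. For $w_k\in\Omega_h$, the $k$th factor is therefore at most
$$\exp\big((2+h)|\operatorname{Re}\zeta_k|+h|\operatorname{Im}\zeta_k|\big)$$
in modulus. The swing bound gives $\sum_k|\operatorname{Re}\zeta_k|\le JB/4$ and $\sum_k|\operatorname{Im}\zeta_k|\le B\|p\|_*/2$. The integrand is at most a constant times $e^{-(\theta-hB/2)\|p\|_*}$, which proves the claim.

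Apply Lemma 5 to $F/C(J,B,h)$ with the map of Lemma 1. For $t=e^{-\pi/(2h)}<1$, the two rates satisfy
$$\rho\le e^{-t},\qquad\rho_*\le1/\cosh t\le e^{-t^2/3}.$$
The weights do not depend on $n$, so the estimator of Appendix B.3 still uses $O(n^{d+1})$ answers. Let $\gamma\to0$ and then $h\uparrow2\pi/B$. Since $t\to e^{-B/4}$, both upper bounds follow.

## D.2 Lower bounds

For real $y_1,\dots,y_k$, let $g(y)=\prod_j\tanh((y-y_j)/2)$. Integrate $g(\zeta)\coth(\zeta-y)$ around long rectangles with horizontal sides $\operatorname{Im}\zeta=\pm\pi/2$. The only enclosed pole is $\zeta=y$, and the limit is
$$g(y)=\frac{1+(-1)^k}2+\frac1\pi\int_{\mathbb R}\operatorname{Im}g(b+i\pi/2)\,\tanh(y-b)\,db.\tag{7}$$
Each factor of $g(b+i\pi/2)$ has modulus one and imaginary part $\operatorname{sech}(b-y_j)$. Hence $|\operatorname{Im}g(b+i\pi/2)|\le\sum_j\operatorname{sech}(b-y_j)$, and the signed measure in (7) has mass at most $k$. It follows that $g/(k+1)$ is an average of functions $\pm\tanh(y-b)$ and constants $\pm1$.

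Put $y=B\langle s,x\rangle/(4n)$ for a sign vector $s$. The function $\pm\tanh(y-b)$ is the readout of two tokens with values $\pm(1,-1)$ and score gap $2(y-b)$. Adapter $i$ changes this gap by $s_iB/n$, so the swing is $B$.

To realize these scores, let the query input and the base query both be the first basis vector of $\mathbb R^2$. Give $D_i$ the single nonzero entry $s_iB/n$ in position $(2,1)$. Use scaled keys $(\beta,1)$ and $(0,0)$, with $\beta$ depending on the example. Constant readouts use two equal values. Thus $g(y)/(k+1)$ is the mean readout of one rank-one bank.

**Small merges.** Take $s=\mathbf 1$ and $k=q+1$. Place the zeros at the values of $y$ for coalition sizes $0,\dots,q$. The two functions $\pm g/(q+2)$ have the same observations. Their values at $[n]$ tend to $\pm\tanh(B/4)^{q+1}/(q+2)$. So order $q$ can suffice only if
$$\gamma\ge\tanh(B/4)^{q+1}/(q+2).$$

**Sampled answers.** Take all $y_j=0$, so that
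$$F_s(x)=\frac{\tanh\big(B\langle s,x\rangle/(8n)\big)^k}{k+1},$$
and compare this with $F=0$. Answers are signs and $|F_s|\le\frac12$. A probe at $x$ therefore contributes divergence $-\frac12\log(1-F_s(x)^2)\le F_s(x)^2$. Its mean over a uniform $s$ is $O(n^{-k})$.

As in Appendix C.3, $o(n^k)$ answers cannot distinguish the two cases. A uniform $\gamma$-predictor does distinguish them if $F_s(s)>2\gamma$. Hence $d_B(\gamma)\ge k$ whenever $\tanh(B/8)^k>2\gamma(k+1)$.

Both lower bounds now follow from $\log\coth z=2\operatorname{artanh}(e^{-2z})\le1/\sinh2z$. □

# E Remaining proofs

## E.1 Proof of Corollary 2

We may assume that $n$ is large. Choose $q\ge1$ with $M\kappa^{q+1}\le\gamma/3$.

For $|A|\le q$, the proof of Lemma 2 shows that the loss at $W_0+\sum_{i\in A}z_iD_i$ is holomorphic and bounded by $M$ when all $|z_i|<\delta n/(Kq)$. The interaction $I(A)$ is the integral of its mixed derivative over $[0,1]^A$. Cauchy's estimate gives $I(A)=O(n^{-|A|})$. In membership variables $z\in\{0,1\}^n$, we can therefore write
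$$R_qF_t(z)=\sum_{k\le q}n^{-k}\langle X_{tk},z^{\otimes k}\rangle,$$
with symmetric tensors whose entries are bounded by a constant $C\ge1$.

Let $\mathcal V$ contain the all-ones vector and every vector obtained by fixing all but one index of some $X_{tk}$. It has polynomial size. Put $\|y\|_{\mathcal V}=\max_{v\in\mathcal V}|\langle v,y\rangle|/n$. Replacing one tensor factor at a time gives
$$|R_qF_t(z)-R_qF_t(z')|\le q^2\|z-z'\|_{\mathcal V}.$$
Set $\varepsilon=\gamma/(18Cq^2)$, and let $z^*$ be a largest coalition with margin $\gamma$, if one exists.

Sample $O(\log n)$ indices independently and uniformly. Enumerate all guesses for $|z^*|$ and for the values of $z^*$ on the sample. For the correct guess, Hoeffding's inequality shows that the rescaled sample vector $y$ has $\|y-z^*\|_{\mathcal V}\le\varepsilon$ with high probability. For each guess, do the following.

1. Use linear programming to find a point of $[0,1]^n$ within $\varepsilon$ of $y$, if there is one.
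2. Round its coordinates independently. With high probability this moves it by at most $\varepsilon$.
3. Flip as few coordinates as possible to reach the guessed size. For the correct guess this takes at most $3\varepsilon n$ flips and moves it by at most $3C\varepsilon$.

The correct guess gives a coalition of size $|z^*|$ within $6C\varepsilon$ of $z^*$. Its predicted losses are at most $\tau_t-\gamma/3$. Return the largest candidate that meets these predicted bounds, or abstain if there is none. Every such candidate is feasible by (2). □

## E.2 Proof of Proposition 1

For (i), let $g(t)=\tanh(Bt/2)$. The sum of the order-$k$ interactions is $\binom nk$ times the $k$th forward difference of $g$ at zero with step $1/n$. It tends to $g^{(k)}(0)/k!$ as $n\to\infty$. The Taylor series of $g$ has radius $\pi/B<1$, so these limits and their partial sums are unbounded.

For (ii), take $U(S)=|S|$ and cap $\frac18$. With $s$ uniform, compare
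$$F_0=\frac{|S|}n,\qquad F_s=\frac{|S|}n-2\operatorname{ReLU}\Big(\frac{\langle s,x\rangle}n-\frac12\Big).$$
Both come from two hidden units with a scalar input, using rank-one updates of norm at most $\sqrt5/n$. Under $F_0$, a correct answer has size at most $n/8$. Since $F_s(s)\le0$, a correct answer under $F_s$ has size above $n/4$ with probability $1-o(1)$.

Run the algorithm on $F_0$. By Hoeffding's inequality, each of its probes has $F_s\ne F_0$ with probability at most $e^{-n/8}$. Success probability $2/3$ on both instances therefore requires $Ne^{-n/8}\ge\frac13-o(1)$.

For (iii), give the head the score gap $\langle s,x\rangle/n-\frac12$, and count it as correct when the gap is positive. Compare it with a head that is always wrong, at error cap $\frac12$. The first instance requires an answer and the second requires abstention. A probe distinguishes them with probability at most $e^{-n/8}$, so the same bound follows. □
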